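# SSOR-LIKE METHOD FOR AUGMENTED SYSTEMS WHEN THE SMALLEST EIGENVALUE IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the SSOR-like method of Liang, Dai and Wang when only the largest eigenvalue of the preconditioned Schur complement is known, and its condition number $\kappa$ is not. The parameters may change between sweeps, but are prescribed in advance and obey sign conditions satisfied by every convergent constant choice. For a prescribed tolerance $\varepsilon$, the least worst-case number of sweeps after which the relative error of the multiplier stays below $\varepsilon$ is asymptotic to $\frac{c_*}{2}\sqrt\kappa\log(1/\varepsilon)$, as first $\kappa\to\infty$ (upper limit) and then $\varepsilon\to0$. The constant $c_*\approx1.130$ is determined by two explicit equations. Constant parameters need at least $\frac15\sqrt{\kappa\log\kappa}$ sweeps for large $\kappa$ and $\varepsilon\le\frac12$, even if $\kappa$ is known. When no tolerance is prescribed, an integral test decides which convergence factors are attainable for large $\kappa$.

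AMS Mathematics Subject Classification: 65F10, 41A10, 31A15.

Key words and phrases: Augmented system, SSOR-like method, variable relaxation parameters, optimal parameters.

## 1. Introduction

Consider the augmented system

$$\begin{pmatrix}A&B\\-B^T&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}p\\-q\end{pmatrix},\tag{1.1}$$

where $A\in R^{m\times m}$ is symmetric positive definite and $B\in R^{m\times n}$ has rank $n$. Denote its solution by $(x^*,y^*)$. Let $Q$ be a symmetric positive definite preconditioner for $B^TA^{-1}B$. Let $\mu_0$ and $\rho$ be the smallest and largest eigenvalues of $Q^{-1}B^TA^{-1}B$, and put $\kappa=\rho/\mu_0$.

Such systems come from mixed finite elements, constrained optimization and least squares problems. A bound for $\rho$ is usually easy to obtain. The number $\mu_0$, the square of an inf-sup constant, is much harder to estimate.

Golub, Wu and Yuan [2] introduced the SOR-like method for (1.1), and Wu, Huang and Zhao [3] studied a symmetric variant. Liang, Dai and Wang [1] generalized the latter to the SSOR-like method, with parameters $\omega$, $\alpha$ and $\beta=1-\alpha$. They found its convergence region [1, Theorem 3.1], proposed optimal values of $\omega$ in terms of $\rho$ and $\alpha\beta$ [1, Theorem 4.1], and left the choice of $\alpha$ open.

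The best known factor for methods of this kind is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. It was obtained for GSOR by Bai, Parlett and Wang [4], and again for methods with more parameters in [5, 6]. Attaining it requires $\mu_0$. So does Chebyshev semi-iteration [7], which takes about $\frac12\sqrt\kappa\log(1/\varepsilon)$ steps to reduce the error by $\varepsilon$. No polynomial method does better in the worst case.

Without $\mu_0$ and without inner products, one can use the $\nu$-methods [8], which converge sublinearly, or restart with guesses for $\mu_0$ (compare [9]). Restarting Chebyshev iteration while doubling a guess for $\sqrt\kappa$ costs at most about four times the Chebyshev count. Lower bounds for methods with prescribed coefficients are studied in [10].

In this paper we determine what the SSOR-like method can achieve from $\rho$ alone, with prescribed parameters satisfying the sign conditions (2.2). Errors are measured for $y$ in the $Q$-norm, and $x^{(0)}$ satisfies the first block equation.

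- For small prescribed $\varepsilon$ and large $\kappa$, one sequence of parameters attains $c_*+o(1)$ times the Chebyshev count, where $c_*\approx1.130$. No smaller constant is possible (Theorem 4.1).
- For fixed small $\varepsilon$ and $\kappa\to\infty$, this beats every constant choice of $\omega,\alpha$ by an unbounded factor, including choices that use $\mu_0$ (Theorem 3.1).
- One sequence of parameters can give the convergence factor $e^{-\varphi(\kappa)}$ for all large $\kappa$, with $\varphi$ positive and nonincreasing, if and only if $\int^\infty\varphi(\kappa)\kappa^{-1/2}d\kappa<\infty$ (Theorem 3.2).

Theorem 4.1 is the main result, and we know of no earlier determination of its constant. The test in Theorem 3.2 is the counterpart of the condition of Ivanov and Totik for fast decreasing polynomials [11, 12]. Balayage, used in the lower bounds, is a standard tool of that subject [13]. The superposition of Chebyshev-type profiles in Lemma 4.2 is in the spirit of [14].

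Section 2 describes the method and its error polynomials. Section 3 treats constant parameters and convergence factors. Section 4 solves the optimization problem, and Section 5 evaluates $c_*$.

## 2. The SSOR-like method with variable parameters

Choose $y^{(0)}$ and put $x^{(0)}=A^{-1}(p-By^{(0)})$. With parameters $\omega_k$, $\alpha_k$ and $\beta_k=1-\alpha_k$, a sweep of the method of [1] reads

$$\begin{aligned}x^{(k+\frac12)}&=(1-\omega_k)x^{(k)}+\omega_kA^{-1}(p-By^{(k)}),\\ y^{(k+1)}&=y^{(k)}+\tau_kQ^{-1}(B^Tx^{(k+\frac12)}-q),\qquad \tau_k=\frac{\omega_k(2-\omega_k)}{(1-\omega_k\alpha_k)(1-\omega_k\beta_k)},\\ x^{(k+1)}&=(1-\omega_k)x^{(k+\frac12)}+\omega_kA^{-1}(p-By^{(k+1)}).\end{aligned}\tag{2.1}$$

The last solve is reused, so a sweep costs one solve with $A$ and one with $Q$.

A *schedule* is a sequence $(\omega_k,\alpha_k)_{k\ge0}$ fixed before the iteration starts. It is *admissible* if

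$$0<\omega_k<2,\qquad \tau_k>0,\qquad (1-\omega_k)(1-\omega_{k+1})\ge0\qquad(k\ge0).\tag{2.2}$$

By [1, Theorem 3.1], every convergent constant choice is admissible.

Put $\sigma_k=\rho\tau_k$. Since $\rho$ is known, we scale $Q$ so that $\rho\le\frac14$. Then any pair $0<\omega_k\le1$, $\sigma_k\ge1$ has $\tau_k\ge4$ and is produced by the real number

$$\alpha_k=\frac12+\frac1{\omega_k}\sqrt{\Big(1-\frac{\omega_k}2\Big)^2-\frac{\omega_k(2-\omega_k)}{\tau_k}}.$$

Our constructions use only such pairs. The lower bounds hold for every scaling.

Let $S=\rho^{-1}Q^{-1}B^TA^{-1}B$ and $e=y^{(0)}-y^*$. Then $y^{(k)}-y^*=P_k(S)e$ and $x^{(k)}-x^*=-A^{-1}BX_k(S)e$ for polynomials $P_k$, $X_k$ with value $1$ at $0$. The same notation applies to half-steps. With $b_0=0$ and $b_k=(1-\omega_{k-1})(1-\omega_k)\in[0,1)$, equations (2.1) give

$$X_{k+\frac12}=b_kX_{k-\frac12}+(1-b_k)P_k,\qquad P_{k+1}(s)=P_k(s)-\sigma_ksX_{k+\frac12}(s).\tag{2.3}$$

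Hence $P_0=1$, $P_1=1-\sigma_0s$, and for $k\ge1$

$$P_{k+1}=P_k+\frac{b_k\sigma_k}{\sigma_{k-1}}(P_k-P_{k-1})-\sigma_k(1-b_k)sP_k.\tag{2.4}$$

A sweep with $\omega_k=1$ gives $X_{k+1}=P_{k+1}=(1-\sigma_ks)P_k$. If also $\sigma_k=1$, we call it a *unit sweep*.

The matrix $S$ is self-adjoint for the inner products of $Q$ and of $B^TA^{-1}B$, and any point of $[1/\kappa,1]$ can be an eigenvalue. So the worst value of $\|y^{(k)}-y^*\|_Q/\|y^{(0)}-y^*\|_Q$, over all systems with given $\rho,\kappa$ and all $y^{(0)}$, is

$$E_k(\kappa)=\max_{1/\kappa\le s\le1}|P_k(s)|.$$

Define the convergence factor and the sweep count of a schedule by

$$R(\kappa)=\limsup_{k\to\infty}E_k(\kappa)^{1/k},\qquad N(\kappa,\varepsilon)=\inf\{N:E_k(\kappa)\le\varepsilon\text{ for all }k\ge N\}.$$

The first lemma collects standard facts about three-term recurrences. Zeros are counted with multiplicity.

**Lemma 2.1.** *For an admissible schedule, $P_k$ has $k$ zeros, all positive, and their reciprocals add up to $\sigma_0+\dots+\sigma_{k-1}$. If an interval contains $j$ zeros of $P_k$, it contains at least $j-1$ zeros of $P_{k'}$ for every $k'>k$.*

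*Proof.* In (2.4) we have $b_k\sigma_k/\sigma_{k-1}\ge0$ and $\sigma_k(1-b_k)>0$. So the monic multiples of the $P_k$ are the characteristic polynomials of the leading blocks $H_k$ of one real symmetric tridiagonal matrix. Induction in (2.3) gives $P_k(s)\ge1$ for $s\le0$, and $P_k'(0)=-\sum_{i<k}\sigma_i$. Finally, deleting row and column $k+1$ of $H_{k'}$ leaves a block diagonal matrix with first block $H_k$. Cauchy's interlacing theorem gives the last assertion. □

The next lemma realizes the second order Richardson polynomials [7] by symmetric sweeps. Put $\chi(\xi)=1-\sqrt{(1-\xi^2)_+}$ for $\xi\ge0$. This function is nondecreasing, and $0\le\chi(\xi)\le\xi^2$.

**Lemma 2.2.** *Let $0<a<1$ and $D>0$, and suppose that $X_k=P_k$. There is a run of at most $(D+\sqrt{2D}+4)/(2a)$ further sweeps, with $0<\omega\le1$ and $\sigma\ge1$ and ending in a unit sweep, that multiplies $P_k$ by a polynomial of modulus at most*

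$$\exp\big(-D\chi(\sqrt s/a)\big),\qquad0\le s\le1.$$

*During the run, all $|P_j|$ and $|X_j|$ are at most $|P_k|$ pointwise on $[0,1]$.*

We call this run an $(a,D)$-*block*.

*Proof.* Number the sweeps of the run from $0$. Put

$$r=\frac{1-a}{1+a},\qquad\gamma=(1+r)^2,\qquad d=\Big\lceil\frac{D+\sqrt{2D}}{2a}\Big\rceil,$$

$$\sigma_0=\frac\gamma{1+r^2},\qquad\sigma_j=r^2\sigma_{j-1}+\gamma,\qquad b_j=1-\frac\gamma{\sigma_j}\quad(j\ge1).$$

The $\sigma_j$ increase from $\sigma_0\ge1$, so the $b_j$ increase in $(0,1)$. Set $r_d=r_{d-1}=\sqrt{b_d}$ and, going backwards, $r_{j-1}=b_j/r_j$. Since $r_{j-1}/r_{j+1}=b_j/b_{j+1}\le1$, all $r_j$ lie in $(0,1)$. Perform $d$ sweeps with $\omega_j=1-r_j$ and these $\sigma_j$, and then a unit sweep.

By (2.4), the first $j\le d$ sweeps multiply $P_k$ by $Y_j$, where $Y_0=1$, $Y_1=1-\sigma_0s$ and $Y_{j+1}=(1+r^2-\gamma s)Y_j-r^2Y_{j-1}$. In terms of Chebyshev polynomials,

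$$Y_j=r^j\big[(1-\vartheta)T_j(\zeta)+\vartheta U_j(\zeta)\big],\qquad\zeta=\frac{1+a^2-2s}{1-a^2},\quad\vartheta=\frac{1-r^2}{1+r^2}.$$

For $a^2\le s\le1$ we have $|Y_j(s)|\le Y_j(a^2)=r^j(1+j\vartheta)$, and we put $\eta=0$. For $0\le s\le a^2$ write $\zeta=\cosh\eta$, with $0\le\eta\le\eta_0=-\log r$. There $Y_j$ is a positive combination of exponentials in $\eta$, so $\log Y_j$ is convex in $\eta$. It vanishes at $\eta_0$, and $\vartheta=\tanh\eta_0\le\eta_0$. In both cases, therefore,

$$-\log|Y_j(s)|\ge(\eta_0-\eta)\Big(j-\frac{\log(1+j\eta_0)}{\eta_0}\Big).$$

Also

$$\eta_0-\eta=2\int_{\sqrt{(a^2-s)_+}}^a\frac{dz}{\sqrt{1-a^2+z^2}}\ge2a\chi(\sqrt s/a),$$

and in particular $\eta_0\ge2a$. Since $\log(1+jz)/z$ is nonincreasing in $z$,

$$-\log|Y_j(s)|\ge\big(2aj-\log(1+2aj)\big)\chi(\sqrt s/a)\ge0.$$

For $j=d$ the first factor is at least $D$, because $1+\sqrt{2D}+D\le e^{\sqrt{2D}}$. The unit sweep does not increase the modulus. Each $X_j$ in the run is a convex combination of the $P_i$ in the run, and $d+1$ obeys the stated bound. □

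## 3. The convergence analysis of iterative method (2.1)

We first show the limits of constant parameters.

**Theorem 3.1.** *Let $0<\varepsilon\le\frac12$, and let the schedule be admissible and constant, with $\sigma_k=\sigma$.*

*(1) $N(\kappa,\varepsilon)\ge\kappa/(2\sigma)$. Thus the count grows at least linearly in $\kappa$ if the parameters do not depend on $\kappa$.*

*(2) $N(\kappa,\varepsilon)\ge\frac15\sqrt{\kappa\log\kappa}$ for all $\kappa$ above an absolute constant, however the parameters are chosen.*

*Proof.* Write $N=N(\kappa,\varepsilon)$. If $N\sigma<\kappa$, Lemma 2.1 shows that all zeros of $P_N$ exceed $1/\kappa$ and that $\frac12\ge P_N(1/\kappa)\ge1-N\sigma/\kappa$. This proves (1).

For (2) we may assume $N\le\kappa^{2/3}$, so that $\sigma\ge\kappa^{1/3}/2\ge8$. The sequence $P_k(1)$ is bounded, so $b=(1-\omega)^2$ is not zero. From (2.4),

$$P_k(1)^2-P_{k-1}(1)P_{k+1}(1)=b^k\sigma^2\qquad(k\ge1).$$

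Thus $P_k(1)$ is not a geometric sequence, and both characteristic roots of (2.4) at $s=1$ lie in the closed unit disc. This gives $\sigma(1-b)\le2(1+b)\le4$, and hence $\log(1/b)\le8/\sigma$.

The identity with $k=N+1$ gives $b^{N+1}\sigma^2\le2\varepsilon^2\le1$. Therefore $N+1\ge\frac\sigma4\log\sigma$. With (1) we obtain $N(N+1)\ge\frac\kappa8\log(\kappa^{1/3}/2)$, which implies (2). □

For variable parameters we use logarithmic potentials. Put

$$f_k(z)=-\log\Big|P_k\Big(\frac{z^2}{1+z^2}\Big)\Big|\qquad(z\ge0).$$

Let $\mathcal Z_k$ be the multiset of numbers $Z=\sqrt{s/(1-s)}$, where $s$ runs over the zeros of $P_k$ in $(0,1)$. Such a zero contributes the factor $(1-z^2/Z^2)/(1+z^2)$ to $P_k(z^2/(1+z^2))$. Any other zero contributes at least $1/(1+z^2)$. Hence

$$f_k(z)\le k\log(1+z^2)-\sum_{Z\in\mathcal Z_k}\log|1-z^2/Z^2|.\tag{3.1}$$

For $0\le c<1$, let $\nu_c$ be the distribution of $\sqrt{1+Y^2}$, where $Y$ is a centered Cauchy variable of scale $\sqrt{1-c^2}$. Define

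$$G(Z,c)=\log\left|\frac{\sqrt{1-Z^2}+\sqrt{1-c^2}}{\sqrt{1-Z^2}-\sqrt{1-c^2}}\right|\quad(0\le Z<1),\qquad G(Z,c)=0\quad(Z\ge1).$$

**Lemma 3.1.** *For $Z>0$, $Z\ne c$, and $\lambda>0$,*

$$\begin{aligned}\int\log|z^2-Z^2|\,d\nu_c(z)&=\log|c^2-Z^2|+G(Z,c),\\ \int\log(1+\lambda^2z^2)\,d\nu_c(z)&=2\log\big(\lambda\sqrt{1-c^2}+\sqrt{1+\lambda^2}\big).\end{aligned}\tag{3.2}$$

*Consequently, every admissible schedule satisfies*

$$\int f_k(\lambda z)\,d\nu_0(z)\le2k\lambda-\sum_{Z\in\mathcal Z_k}G(Z/\lambda,0).\tag{3.3}$$

*Proof.* By the Poisson formula for the upper half-plane, the mean of $\log|Y-w|$ is $\log|i\sqrt{1-c^2}-w|$ when $\operatorname{Im}w\le0$. It is unchanged when $w$ is conjugated. Factoring $Y^2+1-Z^2$ and $1+\lambda^2+\lambda^2Y^2$ gives (3.2). Integrating (3.1) gives (3.3), since $\log(\lambda+\sqrt{1+\lambda^2})\le\lambda$. □

**Theorem 3.2.** *(1) If an admissible schedule has $R(\kappa)<1$ for all $\kappa$, then*

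$$\int_1^\infty\log\frac1{R(\kappa)}\,\frac{d\kappa}{\sqrt{\kappa-1}}\le2\pi.$$

*(2) Let $\varphi$ be positive and nonincreasing on $[1,\infty)$. Some admissible schedule satisfies $R(\kappa)\le e^{-\varphi(\kappa)}$ for all large $\kappa$ if and only if $\int_1^\infty\varphi(\kappa)\kappa^{-1/2}d\kappa<\infty$.*

*Proof.* Fix $\lambda>0$. For large $k$ we have $f_k\ge0$ on $[\lambda,\infty)$. The dilation of $\nu_0$ by $\lambda$ has density $2\lambda/(\pi z\sqrt{z^2-\lambda^2})\ge2\lambda/(\pi z^2)$ there. Divide (3.3) by $k$, and use $G\ge0$ and Fatou's lemma:

$$\int_\lambda^\infty\log\frac1{R(1+z^{-2})}\,\frac{dz}{z^2}\le\pi.$$

Letting $\lambda\to0$ and substituting $\kappa=1+z^{-2}$ proves (1). Since $R$ is nondecreasing, necessity in (2) follows.

Conversely, put $\varphi_j=\varphi(4^{j-1})$. Convergence of the integral lets us choose $j_0\ge1$ with $\sum_{j\ge j_0}2^{j+2}\varphi_j\le1$. A $(2^{-j},2)$-block takes at most $2^{j+2}$ sweeps. In round $i=1,2,\dots$, run this block $\lfloor i\varphi_j\rfloor-\lfloor(i-1)\varphi_j\rfloor$ times, for each $j\ge j_0$. The first $k$ rounds take at most $k$ sweeps. By Lemma 2.2, $E_k(4^j)\le\exp(-2\lfloor k\varphi_j\rfloor)$. Thus $R(\kappa)\le e^{-2\varphi_j}\le e^{-\varphi(\kappa)}$ for $4^{j-1}\le\kappa\le4^j$ and $j\ge j_0$. □

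For example, the factor $\exp(-\kappa^{-1/2}(\log\kappa)^{-1-\delta})$ is attainable for large $\kappa$ when $\delta>0$, and is not when $\delta=0$. In particular, no single admissible schedule has $N(\kappa,\varepsilon)=O(\sqrt\kappa\log(1/\varepsilon))$ uniformly in $\kappa$ and small $\varepsilon$. This is why the schedules of the next section depend on $\varepsilon$.

## 4. The optimal relaxation parameters of the SSOR-like method

We first define the constant. Put

$$g(v,w)=\log\left|\frac{\sinh(v+w)}{\sinh(v-w)}\right|,\qquad I(t)=\int_0^tv\tanh v\,dv,\qquad J(u,t)=\int_0^ug(v,t)\tanh v\,dv.$$

Note that $G(\operatorname{sech}v,\operatorname{sech}w)=g(v,w)$ and $G(\operatorname{sech}v,0)=2v$. Let $0<u<t$ solve

$$J(u,t)=2t(u-\tanh u),\qquad g(u,t)I(t)=2t^2\tanh u,\tag{4.1}$$

and set

$$\ell=1-\frac{I(t)}t,\qquad\theta=\frac{2t}{g(u,t)},\qquad c_*=\frac1{\ell\cosh u}.\tag{4.2}$$

Theorem 4.1 will show that $c_*$ does not depend on the solution chosen. The upper and lower bounds rest, respectively, on the functions

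$$V(\xi)=\frac{G(\xi,\operatorname{sech}t)}{2t}-\sqrt{(1-\xi^2)_+},\qquad h(z)=\theta\,G(z,\operatorname{sech}u)-G(z,0).$$

Both vanish on $[1,\infty)$, and $V\ge-1$.

**Lemma 4.1.** *System (4.1) has a solution with $0<u<t$. Every such solution has the following properties.*

*(1) $t\tanh t>1$, and $\int_0^zV(\xi)\,d\xi/\xi\ge\ell$ for all $z\ge\operatorname{sech}u$.*

*(2) $0<\theta<\tanh u$ and $\ell=1-\theta\tanh u>0$.*

*(3) Define $\Psi(z)=-\int_z^1h(\xi)\,d\xi/\xi$ on $[\operatorname{sech}t,1]$, and $\Psi=0$ elsewhere. Then $\Psi$ is nonnegative, absolutely continuous and unimodal, and $h(z)\le z\Psi'(z)$ for almost all $z>0$.*

*Proof.* With $z=\tanh u/\tanh t$, the second equation of (4.1) reads

$$\frac{\operatorname{artanh}z}z=\frac{t^2\tanh t}{I(t)}.$$

The left side increases from $1$ to $\infty$ on $(0,1)$. The right side exceeds $2$ and tends to $2$ as $t\to\infty$. So this equation defines a continuous $u(t)\in(0,t)$ with a finite positive limit at infinity.

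The first equation of (4.1) is

$$\int_0^u\Big(\frac{g(v,t)}{2t}-\tanh v\Big)\tanh v\,dv=0.\tag{4.3}$$

Take $u=u(t)$. If $t\tanh t\le1$, the integrand is positive, because $g(v,t)>2\tanh v/\tanh t$. For large $t$ the integral is negative, because $g(v,t)\le g(u(t),t)$ stays bounded. Hence a solution exists.

We next prove, for all $u,t>0$, the identity

$$J(u,t)+J(t,u)=2ut.\tag{4.4}$$

Off the diagonal of the $(v,w)$-plane, the field $g(v,w)(\tanh w,\tanh v)$ has divergence

$$\coth(v+w)(\tanh v+\tanh w)+\coth(w-v)(\tanh w-\tanh v)=2.$$

It vanishes on the axes, and its normal component on $|v-w|=\delta$ is $O(\delta\log(1/\delta))$. The divergence theorem on $[0,u]\times[0,t]$, with a shrinking strip around the diagonal removed, gives (4.4).

(1) The function $g(\cdot,t)$ is strictly convex on $[0,t)$. So the bracket in (4.3), which equals $V(\operatorname{sech}v)$, is strictly convex and vanishes at $0$. By (4.3) it is first negative and then positive on $(0,u)$. Its slope at $0$ is therefore negative, which says $t\tanh t>1$. It also follows that $\int_z^1V\,d\xi/\xi\le0$ for $\operatorname{sech}u\le z\le1$. Finally, by (4.4) and $g(v,w)\to2v$ as $w\to\infty$,

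$$\int_0^1V\,\frac{d\xi}\xi=\lim_{w\to\infty}\Big(\frac{J(w,t)}{2t}-w+\tanh w\Big)=1-\lim_{w\to\infty}\frac{J(t,w)}{2t}=\ell.$$

(2), (3) Equations (4.1) and (4.4) give $\theta\tanh u=I(t)/t$ and $J(t,u)=2t\tanh u$. Hence $\ell=1-\theta\tanh u$, and $h(\operatorname{sech}v)=\theta g(v,u)-2v$ satisfies

$$\int_0^th(\operatorname{sech}v)\tanh v\,dv=\theta J(t,u)-2I(t)=0.$$

As a function of $v$, $h(\operatorname{sech}v)$ decreases on $(u,\infty)$ and vanishes at $t$. On $[0,u)$ it is strictly convex, starts at $0$ and tends to $+\infty$. Since the integral is zero, it is first negative and then positive on $(0,t)$, and it is negative on $(t,\infty)$. This proves (3). Its slope $2\theta\coth u-2$ at $0$ is negative, which proves (2). □

The next lemma writes $V$ in terms of effects that sweeps can produce. The integral corresponds to blocks, and the logarithm to long steps with $\omega=1$.

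**Lemma 4.2.** *Let $a(w)=\max\{1,(\operatorname{sech}^2t+(tw)^{-2})^{1/2}\}$. For $\xi\ge0$,*

$$V(\xi)=\int_0^1a(w)\chi\Big(\frac\xi{a(w)}\Big)dw-\frac1{2t}\log|1-\xi^2\cosh^2t|.\tag{4.5}$$

*Proof.* The integrand is $a-\sqrt{(a^2-\xi^2)_+}$. We have $a(w)=1$ for $w\ge1/(t\tanh t)$, and this point lies in $(0,1)$ by Lemma 4.1. On the remaining interval substitute $z=1/(tw)$, and use the primitive

$$\int\frac{\sqrt{z^2+c}}{z^2}\,dz=\log\big(z+\sqrt{z^2+c}\big)-\frac{\sqrt{z^2+c}}z.$$

The integral in (4.5) is then

$$1-\sqrt{1-\xi^2}+\frac1t\log\frac{\tanh t+\sqrt{1-\xi^2}}{1+\tanh t}\quad(\xi\le1),\qquad1+\frac1t\log\frac{\sqrt{\xi^2-\operatorname{sech}^2t}}{1+\tanh t}\quad(\xi\ge1).$$

Now (4.5) follows from $\operatorname{sech}^2t-\xi^2=(1-\xi^2)-\tanh^2t$ and $(1+\tanh t)\cosh t=e^t$. □

We can now state the main result. Write $L=\log(1/\varepsilon)$.

**Theorem 4.1.** *Let $Q$ be scaled so that $\rho\le\frac14$, and let $c_*$ be given by (4.1) and (4.2).*

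*(1) For every $\delta>0$ there are $\varepsilon_0>0$ and $\kappa_0$, depending only on $\delta$, with the following property. For $0<\varepsilon\le\varepsilon_0$ there is an admissible schedule, depending only on $\rho$, $\varepsilon$ and $\delta$, such that for every system (1.1) with $\kappa\ge\kappa_0$,*

$$\|y^{(k)}-y^*\|_Q\le\varepsilon\|y^{(0)}-y^*\|_Q,\qquad\|x^{(k)}-x^*\|_A\le\varepsilon\|x^{(0)}-x^*\|_A$$

*whenever $k\ge\frac12(c_*+\delta)\sqrt\kappa\,L$.*

*(2) There is an absolute constant $C_0$ such that, for $0<\varepsilon<1$, every admissible schedule satisfies*

$$\limsup_{\kappa\to\infty}\frac{N(\kappa,\varepsilon)}{\frac12\sqrt\kappa\,L}\ge c_*\Big(1-\frac{C_0}{\sqrt L}\Big).$$

*Consequently,*

$$\lim_{\varepsilon\to0}\ \inf_{\text{admissible schedules}}\ \limsup_{\kappa\to\infty}\frac{N(\kappa,\varepsilon)}{\frac12\sqrt\kappa\log(1/\varepsilon)}=c_*.$$

*Proof of (1).* **Constants.** Fix $0<\delta_1<\ell/2$. The singularity of $V$ is logarithmic. So by Lemma 4.1(1) we can choose $K>0$ such that $\widetilde V=\min(V,K)$ satisfies

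$$\int_0^z\widetilde V\,\frac{d\xi}\xi\ge\ell-\delta_1\qquad(z\ge\operatorname{sech}u).$$

On $[0,1]$, $\widetilde V$ is a Lipschitz function of $\sqrt{1-\xi^2}$ vanishing at both ends. Hence it has bounded variation and is $O(\xi^2)$. A Riemann sum on a geometric grid of ratio $\Lambda$ differs from the integral by at most $\log\Lambda$ times the variation. So for every $\Lambda>1$ close enough to $1$,

$$\sum_{j\ge0}\widetilde V(z\Lambda^{-j})-1\ge\frac{\ell-2\delta_1}{\log\Lambda}\qquad(z\ge\operatorname{sech}u).\tag{4.6}$$

Fix such a $\Lambda$. Below, $C$ and the implied constants depend only on $\delta_1$, $K$ and $\Lambda$. Put

$$M=\Big\lceil\frac{L\log\Lambda}{2t(\ell-2\delta_1)}\Big\rceil.$$

For $j\ge0$ let $w_j$ be the measure of $\{w\in(0,1]:\Lambda^j\le a(w)<\Lambda^{j+1}\}$, so that $\sum w_j=1$. If $a(w)\ge\Lambda^j>1$, then $w\le\Lambda^{-j}/(t\tanh t)$. Thus $w_j\le\Lambda^{-j}$ for all $j$. Set $D_j=2tM\Lambda^{j+1}w_j\le2tM\Lambda$. Since $\chi$ is nondecreasing, (4.5) gives

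$$\sum_{j\ge0}D_j\chi(\xi\Lambda^{i-j})-M\log|1-\xi^2\Lambda^{2i}\cosh^2t|\ge2tM\,V(\xi\Lambda^i).\tag{4.7}$$

**The schedule.** If a run of sweeps multiplies $P_k$ by $W$, call $-\log|W(\xi^2)|$ its *gain* at $\xi\in[0,1]$. A unit sweep gains at least $\xi^2$.

Stage $0$ consists of at most $CM$ unit sweeps, enough to gain $2tM\sum_{i\le0}\widetilde V(\xi\Lambda^i)$. Stage $i\ge1$ consists of three parts, in this order:

- (a) a $(\Lambda^{j-i},D_j)$-block for each $j=0,\dots,i-1$;
- (b) $\lceil2tM\Lambda/(1-\Lambda^{-2})\rceil$ unit sweeps;
- (c) $M$ sweeps with $\omega=1$ and $\sigma=\Lambda^{2i}\cosh^2t$.

All sweeps have $0<\omega\le1$ and $\sigma\ge1$, so the schedule is admissible. Each block starts with $X_k=P_k$.

**The error.** Part (a) supplies the terms $j<i$ of the sum in (4.7). Part (b) supplies the terms $j\ge i$, because $\chi(\xi)\le\xi^2$. Part (c) supplies the logarithm. Thus stage $i$ gains at least $2tMV(\xi\Lambda^i)$.

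An unfinished stage gains at least $-2tM$. Indeed, its gain is nonnegative during (a) and (b). During (c) the gain is affine in the number of sweeps, and its final value is at least $-2tM$.

Let $k_i$ be the number of sweeps up to the end of stage $i$. For $k_i\le k\le k_{i+1}$ and $\Lambda^{-i}\operatorname{sech}u\le\xi\le1$, (4.6) gives

$$-\log|P_k(\xi^2)|\ge2tM\Big(\sum_{j\ge0}\widetilde V(\xi\Lambda^{i-j})-1\Big)\ge L.$$

These intervals grow with $i$. So $|P_k|\le\varepsilon$ on $[\Lambda^{-2i}\operatorname{sech}^2u,1]$ for all $k\ge k_i$. The same holds for $X_k$, which is a convex combination of $P_{k_i},\dots,P_k$. This gives both error bounds for $k\ge k_i$, provided that $\Lambda^i\ge\sqrt\kappa\operatorname{sech}u$.

**The cost.** By Lemma 2.2, part (a) of stage $i$ takes at most

$$\sum_{j<i}\frac{D_j+\sqrt{2D_j}+4}{2\Lambda^{j-i}}\le(tM\Lambda+C\sqrt M)\Lambda^i$$

sweeps. Parts (b) and (c) take at most $CM$. Therefore

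$$k_i\le(tM\Lambda+C\sqrt M)\frac{\Lambda^{i+1}}{\Lambda-1}+CM(i+1).$$

For large $\kappa$ take the least $i$ with $\Lambda^i\ge\sqrt\kappa\operatorname{sech}u$. Using $\log\Lambda\le\Lambda-1$, we get for $L\ge1$

$$\frac{k_i}{\frac12\sqrt\kappa\,L}\le\frac{\Lambda^3}{(\ell-2\delta_1)\cosh u}+O(L^{-1/2})+O(\kappa^{-1/2}\log\kappa).$$

Choose $\delta_1$ and $\Lambda$ so that the first term is below $c_*+\delta/2$, and then choose $\varepsilon_0$ and $\kappa_0$. This proves (1).

*Proof of (2).* By Lemma 2.1, a schedule can hardly remove zeros that it has already placed. We measure the cost of this with $\Psi$.

**A test measure.** Put

$$\nu=\nu_0-\theta\,\nu_{\operatorname{sech}u}+\theta\,\delta_{\operatorname{sech}u},$$

where $\delta_c$ is the unit mass at $c$. Since $\theta<\tanh u<1$, the underlying Cauchy densities satisfy

$$\frac{\theta\tanh u}{\tanh^2u+Y^2}\le\frac1{1+Y^2}.$$

So $\nu$ is a probability measure on $[\operatorname{sech}u,\infty)$. By (3.2) and Lemma 4.1(2),

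$$-\int\log|1-z^2/Z^2|\,d\nu(z)=h(Z),\qquad\int\log(1+\lambda^2z^2)\,d\nu(z)=2\ell\lambda+O(\lambda^2).\tag{4.8}$$

**One scale.** Suppose that $N(\kappa,\varepsilon)\le\frac c2\sqrt\kappa L$ for all large $\kappa$. Fix $\Lambda>1$ and put

$$\lambda_i=\Lambda^{-i},\qquad\kappa_i=1+\lambda_i^{-2}\cosh^2u,\qquad k_i=\Big\lceil\frac c2\sqrt{\kappa_i}\,L\Big\rceil.$$

Then $k_i$ is nondecreasing and $2\ell k_i\lambda_i\to cL/c_*$. For large $i$ we have $f_{k_i}(z)\ge L$ whenever $z\ge\lambda_i\operatorname{sech}u$. Integrate (3.1), at the point $\lambda z$, against $\nu$. By (4.8), for almost every $\lambda\in[\lambda_i,\lambda_{i-1}]$,

$$L\le k_i\big(2\ell\lambda+O(\lambda^2)\big)+\sum_{Z\in\mathcal Z_{k_i}}h(Z/\lambda).$$

Let $F(k,\lambda)=\sum_{Z\in\mathcal Z_k}\Psi(Z/\lambda)$. Integrate the last inequality against $d\lambda/\lambda$ over $[\lambda_i,\lambda_{i-1}]$, and use $h(z)\le z\Psi'(z)$. As $i\to\infty$,

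$$L\log\Lambda\le\frac c{c_*}L(\Lambda-1)+o(1)+F(k_i,\lambda_i)-F(k_i,\lambda_{i-1}).\tag{4.9}$$

**Consecutive scales.** Let $\Psi_0=\max\Psi$. Each set $\{\Psi>w\}$, $0<w<\Psi_0$, is an interval. Apply Lemma 2.1 to the corresponding interval of $s$ and integrate over $w$. This gives

$$F(k_i,\lambda_{i-1})\ge F(k_{i-1},\lambda_{i-1})-\Psi_0.\tag{4.10}$$

The nonnegative numbers $F_i=F(k_i,\lambda_i)$ are bounded. To see this, use (3.3) with $k=k_i$ and $\lambda=2\lambda_i$. Its left side is positive for large $i$, and every $Z\le\lambda_i$ contributes at least $G(\frac12,0)>2$ to the sum. So there are at most $2k_i\lambda_i$ such $Z$, and $F_i\le2\Psi_0k_i\lambda_i=O(1)$.

By (4.9) and (4.10),

$$L\log\Lambda\le\frac c{c_*}L(\Lambda-1)+\Psi_0+F_i-F_{i-1}+o(1).$$

Averaging over $i$ removes the last three terms, so

$$\frac c{c_*}\ge\frac{\log\Lambda-\Psi_0/L}{\Lambda-1}.$$

Take $\Lambda=1+L^{-1/2}$ and use $\log(1+w)\ge w-w^2/2$. This proves (2) with $C_0=\frac12+\Psi_0$. □

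## 5. Numerical value of the constant

For $0<u<t$, the quantities in (4.1) have the geometrically convergent expansions

$$I(t)=\frac{t^2}2-\frac{\pi^2}{24}+\sum_{j\ge1}(-1)^{j-1}e^{-2jt}\Big(\frac tj+\frac1{2j^2}\Big),$$

$$J(u,t)=2I(u)+\sum_{j\ge1}\frac2je^{-2jt}\int_0^u\sinh(2jv)\tanh v\,dv.$$

In Table 1, $u$ solves the second equation of (4.1), and the residual of the first equation changes sign.

Table 1. Evaluation of (4.1) and (4.2)

| $t$ | $I(t)$ | $u$ | $J(u,t)-2t(u-\tanh u)$ | $1/(\ell\cosh u)$ |
|---|---|---|---|---|
| 1.70 | 1.1061 | 1.5908 | $+0.015$ | 1.120 |
| 1.72 | 1.1382 | 1.6055 | $-0.015$ | 1.141 |

Interpolation gives $t\approx1.710$, $u\approx1.598$ and $c_*\approx1.130$. These rounded values are not used in any proof.

## 6. Conclusions

For admissible schedules, ignorance of the smallest eigenvalue costs the SSOR-like method exactly the factor $c_*\approx1.130$ over Chebyshev semi-iteration, in the limit of large $\kappa$ and small prescribed tolerance. Constant parameters cannot reach the order $\sqrt\kappa$ for the relative error of $y$ from the start used here. Without a prescribed tolerance, the attainable convergence factors for large $\kappa$ are those allowed by Theorem 3.2.

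The main result is asymptotic: we have not optimized $\varepsilon_0$ and $\kappa_0$, and we report no experiments. Its lower bound does not apply to parameters computed from the iterates, as in conjugate gradients. Whether $c_*$ can be lowered by schedules that violate (2.2) remains open.

## References

1. M.-L. Liang, L.-F. Dai and S.-F. Wang, *SSOR-like method for augmented system*, J. Appl. Math. & Informatics **29** (2011), 1463–1475.
2. G.H. Golub, X. Wu and J.-Y. Yuan, *SOR-like methods for augmented systems*, BIT **41** (2001), 71–85.
3. S.-L. Wu, T.-Z. Huang and X.-L. Zhao, *A modified SSOR iterative method for augmented systems*, J. Comput. Appl. Math. **228** (2009), 424–433.
4. Z.-Z. Bai, B.N. Parlett and Z.-Q. Wang, *On generalized successive overrelaxation methods for augmented linear systems*, Numer. Math. **102** (2005), 1–38.
5. M.A. Louka and N.M. Missirlis, *A comparison of the extrapolated successive overrelaxation and the preconditioned simultaneous displacement methods for augmented linear systems*, Numer. Math. **131** (2015), 517–540.
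6. H.-D. Wang and Z.-D. Huang, *On a new SSOR-like method with four parameters for the augmented systems*, East Asian J. Appl. Math. **7** (2017), 82–100.
7. G.H. Golub and R.S. Varga, *Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods*, Parts I and II, Numer. Math. **3** (1961), 147–168.
8. H. Brakhage, *On ill-posed problems and the method of conjugate gradients*, in: Inverse and Ill-Posed Problems, Academic Press, 1987, 165–175.
9. V. Roulet and A. d'Aspremont, *Sharpness, restart, and acceleration*, SIAM J. Optim. **30** (2020), 262–289.
10. Y. Arjevani and O. Shamir, *On the iteration complexity of oblivious first-order optimization algorithms*, Proc. 33rd International Conference on Machine Learning, 2016.
11. K.G. Ivanov and V. Totik, *Fast decreasing polynomials*, Constr. Approx. **6** (1990), 1–20.
12. V. Totik, *Fast decreasing polynomials via potentials*, J. Anal. Math. **62** (1994), 131–154.
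13. E.B. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer, Berlin, 1997.
14. A.B.J. Kuijlaars and W. Van Assche, *The asymptotic zero distribution of orthogonal polynomials with varying recurrence coefficients*, J. Approx. Theory **99** (1999), 167–197.
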